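\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\DT}{D_{\mathrm{TMSV}}}
\newcommand{\out}{\int_{\mathrm{out}}}

\begin{document}

\title{Optimal quantum illumination at fixed false-alarm probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum illumination uses light entangled with a stored idler to detect a reflecting target in thermal noise. In this paper, we determine the best decay rate of the missed-detection probability at a fixed false-alarm probability, optimized over all adaptive quantum strategies with a given mean photon number. We work in the standard model, in which the reflectivity $\eta\in(0,1)$ and the phase are known and the background has $N_B>0$ photons per mode under both hypotheses. The rate is the value of an explicit convex program in one analytic function, and adaptivity is not needed to reach it. At vanishing false-alarm probability, it is attained by a non-Gaussian probe that depends on neither $\eta$ nor $N_B$. In that setting the two-mode squeezed vacuum, which is known to be the best probe when the two errors exchange roles, is strictly suboptimal for all parameter values. It loses at most a factor $(N_B+1)/(N_B+1-\eta)$ in the exponent. In the weak-signal limit it loses exactly this factor, and no non-adaptive probe that is Gaussian, or independent across blocks of bounded size, does better. The factor is close to one for a faint target or a bright background, and it is unbounded as $\eta\to1$ and $N_B\to0$.
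\end{abstract}

\maketitle

\textit{Introduction}---A radar can fail in two ways: it can raise a false alarm, or it can miss a target. Since the prior probability of a target is rarely known, the usual design criterion is that of Neyman and Pearson. One fixes a tolerable false-alarm probability and makes the miss probability as small as possible. With $M$ transmitted modes, the miss probability decays exponentially in $M$, and its exponent measures the quality of the system.

Quantum illumination \cite{L08,T08} improves target detection by entangling the transmitted light with an idler kept at the receiver. Its standard source emits independent copies of the two-mode squeezed vacuum (TMSV). Wilde, Tomamichel, Lloyd, and Berta \cite{WTLB17} evaluated the miss exponent of this source and showed that it exceeds that of a coherent state, in both dim and bright backgrounds. Their comparison of two particular transmitters leaves a basic question open. What is the largest exponent that quantum mechanics allows, and which transmitter achieves it?

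The TMSV is the natural candidate. Gaussian states solve many optimization problems for Gaussian channels, and De Palma and Borregaard \cite{DB18} proved that the TMSV is the best probe for the mirror-image problem, in which the miss probability is fixed and the false-alarm probability decays.

In this paper, we find the optimal miss exponent in the model of \cite{WTLB17}, under a constraint on the mean number of transmitted photons. We allow arbitrary entanglement, quantum memory, and feedback. Theorem~\ref{th:main} gives the exponent for every reflectivity $\eta\in(0,1)$, every positive signal and background brightness, and every false-alarm probability in $(0,1)$. The optimal transmitter is built from a non-Gaussian state whose total photon number has a power-law tail. Theorems~\ref{th:tmsv} and \ref{th:gap} show that, at vanishing false-alarm probability, the TMSV is never optimal, and they identify the largest factor by which it can be beaten.

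\textit{Related work}---Nair and Gu \cite{NG20} bounded the symmetric error probability of all non-adaptive transmitters and asked whether adaptivity helps. Bradshaw \textit{et al.} \cite{B21} optimized one- and two-mode probes for the symmetric error, with analytic results at low reflectivity. Target detection is a channel discrimination problem in which one channel discards its input. In finite dimensions, this problem has a single-letter solution when the discarding channel is the alternative hypothesis \cite{CMW16}, as it is in \cite{DB18}. Here it is the null hypothesis, and those arguments do not apply.

For general finite-dimensional channels, the optimal exponent is a regularized relative entropy, regularization can be necessary \cite{FFRS20}, and the strong converse was proved recently \cite{WY26,GJL26,SS26}. For energy-constrained adaptive strategies \cite{WBHK20}, Huang, Lami, Singh, and Wilde \cite{HLSW26} obtained an upper bound from the Belavkin--Staszewski divergence. None of these results evaluates the exponent considered here.

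Our proofs borrow several tools. Complex interpolation \cite{CCRSW82} was applied to quantum divergences in \cite{Beigi13,SBT17}. The decomposition of Fock space under passive optics is classical \cite{Howe89}, and it was used for adaptive capacity bounds in \cite{P26}. Our receiver is the test of Li \cite{Li14}. Our converse splits a Stinespring isometry into pieces controlled by two norms, as is done in \cite{WY26,GJL26}.

\textit{Illumination strategies}---Fix $\eta\in(0,1)$ and $N_B>0$. If the target is absent, the channel $\mathcal N_0$ discards the signal mode and returns a thermal state with mean photon number $N_B$. If it is present, the channel $\mathcal N_1$ returns $\sqrt\eta\,\hat a_S+\sqrt{1-\eta}\,\hat a_B$, where the bath mode is thermal with mean photon number $N_B/(1-\eta)$. This is the convention of \cite{T08,WTLB17}.

A strategy uses the unknown channel $M$ times. Between uses, it applies arbitrary channels to the returned mode and a quantum memory, and it ends with a binary measurement. Let $\beta_M(\varepsilon,N_S)$ be the infimum of the miss probability over strategies that have false-alarm probability at most $\varepsilon$ and transmit at most $MN_S$ photons on average under each hypothesis. A non-adaptive strategy prepares a single \emph{probe} state of $M$ signal modes and an idler. We write $\rho_0$ and $\rho_1$ for the two resulting states of the idler and return.

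\textit{The optimal exponent}---Set
\begin{equation}
x\equiv1-\frac{\eta}{N_B+1},\quad y\equiv\frac{N_B}{N_B+1},\quad a\equiv\frac{\sqrt\eta}{N_B+1},
\end{equation}
and $g(N)\equiv(N+1)\ln(N+1)-N\ln N$. For $N,b\geq0$ and $0\le w<1$, define
\begin{multline}\label{eq:phi}
\varphi(w;N,b)\equiv\max_{0\le q<1}\big[g(N)+N\ln q+\ln(1-q)\\
-(1+N+b)\ln(1-qw)\big],
\end{multline}
with $0\ln0=0$. For $u\in\mathbb C$ and $t\in[0,1]$, put
\begin{equation}
\begin{aligned}
w_t(u)&\equiv|u-a|^2/(xy),\\
F_t(w;N,b)&\equiv-N\ln x-(1+N+b)\ln(1-w).
\end{aligned}
\end{equation}
For all other real $t$, put $w_t(u)\equiv|u|^2$ and $F_t\equiv\varphi$. In both cases $F_t\equiv+\infty$ for $w\geq1$. Let $H^2$ be the Hardy space of the upper half-plane, that is, the square-integrable functions on $\mathbb R$ that contain only positive frequencies. For $N>0$, define
\begin{equation}\label{eq:E}
E(N)\equiv\min_{u\in H^2}\int_{-\infty}^{\infty}F_t\big(w_t(u(t));N,N_B\big)\,dt .
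\end{equation}
This is a convex program. Appendix~\ref{app:program} gives its dual and shows that $E$ is concave and continuous.

The $n$-photon space of $M$ modes has dimension $d_n\equiv\binom{n+M-1}{n}$. Let $|\Phi_n\rangle\equiv d_n^{-1/2}\sum_{|\mathbf n|=n}|\mathbf n\rangle_I|\mathbf n\rangle_S$ be the maximally entangled state on it. For $M\geq 1/N_S$ and $n_0\equiv\lfloor MN_S\rfloor-1$, our probe is
\begin{equation}\label{eq:probe}
|\Psi_M\rangle\equiv\sum_{i=0}^\infty\frac{2}{\sqrt{(i+1)(i+2)(i+3)}}\,|\Phi_{n_0+i}\rangle .
\end{equation}
It is normalized and has $\lfloor MN_S\rfloor$ signal photons on average. We can now state the main result.

\begin{theorem}\label{th:main}
For all $\eta,\varepsilon\in(0,1)$ and $N_S,N_B>0$,
\begin{equation}
\lim_{M\to\infty}-\frac1M\ln\beta_M(\varepsilon,N_S)=E\!\left(\frac{N_S}{1-\varepsilon}\right),
\end{equation}
and non-adaptive strategies attain this limit. The optimal exponent at vanishing false-alarm probability is $E(N_S)$, and the probe \eqref{eq:probe} attains it.
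\end{theorem}

The factor $1/(1-\varepsilon)$ arises because the constraint is on the mean. A transmitter may stay dark and report a target with probability close to $\varepsilon$, and spend the saved photons on the other occasions.

To summarize the proof, the symmetry under passive optics splits the idler and return into chains, each obtained from a single vector by adding photon pairs. The state $\rho_0$ is diagonal and lives near the start of each chain, whereas $\rho_1$ has coherences along it. We estimate the spectral distribution of $\rho_1$ near the start of a chain by interpolation along analytic families of vectors. A feasible point of the dual program yields a test (Appendix~\ref{app:direct}). A feasible point of \eqref{eq:E} yields an analytic deformation of $\mathcal N_0$ into maps dominated by $\mathcal N_1$, and this bounds every adaptive strategy (Appendix~\ref{app:converse}).

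The maximization in \eqref{eq:phi} is the source of the gain over the TMSV, which corresponds to the single value $q=N/(N+1)$. Copies of the TMSV also form a superposition of the states $|\Phi_n\rangle$, but with exponentially small weight on $n$ well above the mean. The probe \eqref{eq:probe} gives those components polynomial weight, at a total cost of one photon.

\textit{Application to the two-mode squeezed vacuum}---For a class $\mathcal C$ of probes, let $D_{\mathcal C}(N)$ be the supremum of $D(\rho_0\Vert\rho_1)/M$ over all $M$ and all $M$-mode probes in $\mathcal C$ with at most $MN$ signal photons on average. Here $D$ is the quantum relative entropy. By data processing, $D_{\mathcal C}(N)$ bounds the exponent of these probes at vanishing false-alarm probability. Let $\DT(N)$ be the relative entropy for one TMSV with $N$ signal photons, which is the exponent studied in \cite{WTLB17}. Define
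\begin{align}
E_-(N)&\equiv\frac{\eta N(N+1)}{N_B+N+1}\ln\frac{(N+1)(N_B+1)}{NN_B},\\
E_+(N)&\equiv\frac{\eta N(N+1)}{N_B+(1-\eta)(N+1)}\nonumber\\
&\qquad\times\ln\frac{(N+1)(N_B+1-\eta)}{NN_B}.
\end{align}

\begin{theorem}\label{th:tmsv}
For all $\eta\in(0,1)$ and $N,N_B>0$,
\begin{equation}\label{eq:chain}
E_-\le\DT<E\le E_+\le\frac{N_B+1}{N_B+1-\eta}\,E_- .
\end{equation}
Moreover, $D_{\mathcal C}(N)<E(N)$ when $\mathcal C$ consists of all products of displaced TMSV states, with arbitrary brightnesses and displacements.
\end{theorem}

The second statement shows that the gain cannot be recovered by distributing the power unevenly or by mixing in coherent light. The next theorem shows that the factor in \eqref{eq:chain} is sharp, even against much larger classes of probes.

\begin{theorem}\label{th:gap}
Fix $\eta\in(0,1)$ and $N_B>0$. Let $\mathcal C$ be either the class of all Gaussian probes or, for a fixed $K$, the class of all products of probes with at most $K$ signal modes each. Then, as $N\to0$,
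\begin{align}
E(N)&=\frac{\eta}{N_B+1-\eta}\,N\ln\frac1N+O(N),\label{eq:lowE}\\
D_{\mathcal C}(N)&=\Big(\frac{\eta}{N_B+1}+o(1)\Big)N\ln\frac1N .\label{eq:lowD}
\end{align}
\end{theorem}

Both theorems are proved in Appendices~\ref{app:closed}--\ref{app:block}. For a faint target in a bright background, they give a guarantee for the standard source. At $\eta=0.01$ and $N_B=20$, no adaptive strategy with vanishing false-alarm probability improves on the TMSV exponent by more than $0.05\%$, at any signal brightness. For a strong reflector in a dim background the conclusion is reversed. At $\eta=0.9$ and $N_B=0.1$, the advantage of \eqref{eq:probe} over all Gaussian probes tends to a factor of $5.5$ as $N\to0$, with corrections of relative order $1/\ln(1/N)$. The limiting factor diverges as $\eta\to1$ and $N_B\to0$. The case $K=1$ thus shows that the energy-constrained relative entropy of two Gaussian channels can be superadditive by an arbitrarily large factor.

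\textit{Discussion}---We have determined the optimal miss exponent for detecting a known reflector in thermal noise with a given mean photon number. Feedback does not improve it. For weak signals, reaching it without feedback requires a non-Gaussian probe that is correlated across many modes. Together with \cite{DB18}, this shows that the best probe depends on which error is held fixed.

Our receiver is a collective measurement, and we have no optical design for it or for the source. The probe has unbounded photon number, and we have not determined the exponent under a hard cutoff. It would also be interesting to extend \eqref{eq:E} to the symmetric error and to general pairs of Gaussian channels.

\appendix\onecolumngrid

\section{The convex program and an interpolation inequality}\label{app:program}

Throughout the appendices, $G\equiv N_B+1$, $s\equiv1+N+N_B$, and $\out$ denotes integration over $\mathbb R\setminus[0,1]$. We write $f_t(u)\equiv F_t(w_t(u);N,N_B)$ and $I(u)\equiv\int f_t(u(t))\,dt$. Since $a^2=(1-x)(1-y)$, the Cauchy--Schwarz inequality gives
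\begin{equation}\label{eq:disc}
a+\sqrt{xy}\le1 .
\end{equation}
For $j\geq0$, define the increasing concave function
\begin{equation}
H(j;N,b)\equiv\int_0^j\ln\Big[\Big(1+\frac Nr\Big)\Big(1+\frac b{1+N+r}\Big)\Big]dr
=(1+N+b)\,g\Big(\frac j{1+N+b}\Big)+g(N)-g(N+j).
\end{equation}

\begin{lemma}\label{lem:phi}
The function $\varphi$ has the following properties.
\begin{enumerate}
\item[(a)] $\varphi(|u|^2;N,b)$ is convex in $u$, and $\varphi$ is Lipschitz in $b$ with constant $-\ln(1-w)$.
\item[(b)] $\varphi(w;N,b)=\max_{j\geq0}[j\ln w+H(j;N,b)]$.
\item[(c)] $-N\ln(1-w)\le\varphi(w;N,N_B)\le-s\ln(1-w)$. If $sw<N+1$, then also $\varphi(w;N,N_B)\le-N\ln[1-sw/(N+1)]$.
\item[(d)] $\varphi$ is nonnegative and concave in $N\in[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds for each $q$ in \eqref{eq:phi}, and hence for the maximum. Part (b) follows by exchanging two maximizations, using
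\[
-c\ln(1-r)=\max_{j\geq0}[j\ln r+c\,g(j/c)],\qquad -g(n)=\max_q[n\ln q+\ln(1-q)].
\]
The bound $\varphi\le-s\ln(1-w)$ follows from \eqref{eq:phi} and the second identity. The other bounds in (c) follow from (b), the first identity, and
$0\le H(j;N,N_B)-Ng(j/N)\le j\ln[s/(N+1)]$.

Taking $j=0$ in (b) gives $\varphi\geq0$. For concavity it suffices, by (b), to show that $H$ is jointly concave in $N$ and $n\equiv N+j$. We have $H=\Gamma(n)-\Gamma(N)-j\ln j$ with $\Gamma(r)\equiv(1+b+r)\ln(1+b+r)-g(r)$. Put $\psi\equiv\Gamma''=\alpha_1-\alpha_2+\alpha_3>0$, where $\alpha_1=1/r$, $\alpha_2=1/(1+r)$, and $\alpha_3=1/(1+b+r)$. Then
\[
-\psi'-\psi^2=2(\alpha_1-\alpha_2)(\alpha_2-\alpha_3)\geq0,
\]
so $(1/\psi)'\geq1$. The Hessian of $H$ in $(N,n)$ has the negative diagonal entry $-\psi(N)-1/j$ and the determinant
\[
\psi(N)\psi(n)\Big[\frac{1/\psi(n)-1/\psi(N)}{j}-1\Big]\geq0 .\qedhere
\]
\end{proof}

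Call $u\in H^2$ \emph{admissible} if $\operatorname{ess\,sup}_tw_t(u(t))<1$. By \eqref{eq:disc}, such a function is bounded on the half-plane by a constant less than one. By Lemma~\ref{lem:phi}(c), it has $I(u)<\infty$. An example is
\begin{equation}\label{eq:u0}
u_0(z)\equiv a\,\frac{i\Lambda}{z+i\Lambda},
\end{equation}
where we fix $\Lambda$ so large that $Gw_t(u_0(t))\le1/2$ on $[0,1]$. Let $f_t^*(p)\equiv\sup_u[2\re(pu)-f_t(u)]$.

\begin{lemma}\label{lem:dual}
The minimum in \eqref{eq:E} is attained at some $u_*\neq0$, and
\begin{equation}\label{eq:dual}
E(N)=\inf_{u\ \mathrm{admissible}}I(u)=\sup_{p\in H^2\ \mathrm{bounded}}\Big[-\int f_t^*(p(t))\,dt\Big].
\end{equation}
The function $E$ is concave and continuous on $(0,\infty)$.
\end{lemma}

\begin{proof}
Give $L^2(\mathbb R)$ the real pairing $2\re\int pu\,dt$, for which $H^2$ is its own annihilator. Each $f_t$ is convex and lower semicontinuous. Outside $[0,1]$ we have $0\le f_t^*(p)\le|p|^2/N$, and on $[0,1]$ we have $|f_t^*(p)|\le\mathrm{const}\cdot(1+|p|)$. Thus $I^*(p)\equiv\int f_t^*(p(t))\,dt$ is convex and continuous on $L^2$. The functionals $I$ and $I^*$ are conjugate, because conjugation commutes with integration \cite{R68}. Fenchel--Rockafellar duality \cite{Brezis} states that $-\inf_V\Phi=\min_{V^\perp}\Phi^*$ for a continuous convex function $\Phi$ and a closed subspace $V$. With $\Phi=I^*$ and $V=H^2$, it gives a minimizer $u_*$ and the dual formula. Bounded $p$ suffice because they are dense in $H^2$.

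For $0<\delta<1$, the function $(1-\delta)u_*+\delta u_0$ is admissible, so convexity gives the first equality. By Lemma~\ref{lem:phi}(d), $E$ is then an infimum of concave functions. Finally, either $I(0)=\infty$, or $I(\delta u_0)$ has a negative derivative at $\delta=0$ because $\re u_0>0$ on $[0,1]$. Hence $u_*\neq0$.
\end{proof}

We will evaluate analytic functions at a distant point $iY$. Let $d\omega_Y\equiv Y\,dt/[\pi(t^2+Y^2)]$ be its harmonic measure, and let $\theta\equiv\omega_Y([0,1])$. As $Y\to\infty$, we have $\theta\to0$, and the density of $\omega_Y/\theta$ tends boundedly to one. For a bounded analytic function $u$, put
\begin{equation}
u_Y(z)\equiv\frac{iY-z}{iY+z}\,u(z).
\end{equation}
Then $u_Y(iY)=0$, $|u_Y|=|u|$ on $\mathbb R$, and $u_Y\to u$ uniformly on $[0,1]$. Outside $[0,1]$, both $f_t$ and $f_t^*$ depend only on the modulus of their argument. For admissible $u$ and bounded $p\in H^2$, dominated convergence therefore gives
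\begin{equation}\label{eq:limit}
\frac1\theta\int f_t(u_Y)\,d\omega_Y\to I(u),\qquad\frac1\theta\int f_t^*(p_Y)\,d\omega_Y\to I^*(p).
\end{equation}
Every bounded analytic function $\xi$ on the half-plane, with values in a Hilbert space, satisfies
\begin{equation}\label{eq:subh}
\ln\Vert\xi(iY)\Vert\le\int\ln\Vert\xi(t)\Vert\,d\omega_Y .
\end{equation}
This is the scalar Poisson--Jensen inequality \cite{Garnett} applied to $\langle\xi(iY),\xi(z)\rangle$. We also use $\vartheta(z)\equiv(i\pi)^{-1}\ln(1-1/z)$. Its real part is one on $(0,1)$, zero outside $[0,1]$, and $\theta$ at $iY$.

\begin{lemma}\label{lem:interp}
Let $\sigma\geq0$ be a bounded operator, and let $\xi$ be as in \eqref{eq:subh}, with $e\equiv\xi(iY)$ a unit vector. Then
\begin{equation}\label{eq:int1}
\ln\langle e,\sigma^\theta e\rangle\le\out\ln\Vert\xi\Vert^2d\omega_Y+\int_0^1\ln\langle\xi,\sigma\xi\rangle\,d\omega_Y .
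\end{equation}
If $\sigma=AA^\dagger$ and $\xi(t)=A\chi(t)$ on $[0,1]$, then
\begin{equation}\label{eq:int2}
-\theta\langle e,(\ln\sigma)e\rangle\le\out\ln\Vert\xi\Vert^2d\omega_Y+\int_0^1\ln\Vert\chi\Vert^2d\omega_Y .
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:int1}, apply \eqref{eq:subh} to $\sigma^{\vartheta(z)/2}\xi(z)$, with powers taken on the support. For \eqref{eq:int2}, apply \eqref{eq:int1} to $(\sigma+\delta)^{-1}$. Use Jensen's inequality on the left and $A^\dagger(\sigma+\delta)^{-1}A\le1$ on the right, and let $\delta\to0$.
\end{proof}

\section{Decomposition into chains}\label{app:chains}

Consider $M$ idler modes and $M$ return modes, with total photon numbers $\hat n$ and $\hat m$. Let $S_+\equiv\sum_{i=1}^M\hat a_{I,i}^\dagger\hat a_{R,i}^\dagger$ and $S_-\equiv S_+^\dagger$. In the Fock basis, the Choi matrices of $\mathcal N_0^{\otimes M}$ and $\mathcal N_1^{\otimes M}$ are
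\begin{equation}\label{eq:choi}
J_0=G^{-M}y^{\hat m},\qquad J_1=XX^\dagger,\qquad X\equiv G^{-M/2}e^{aS_+}x^{\hat n/2}y^{\hat m/2}.
\end{equation}
Indeed, the expectation of $XX^\dagger$ in the coherent state $|\bar\alpha,\alpha'\rangle$ is $G^{-M}\exp(-|\alpha'-\sqrt\eta\alpha|^2/G)$, which is the Husimi function of $\mathcal N_1^{\otimes M}(|\alpha\rangle\langle\alpha|)$. The matrix $X$ is triangular in the photon number, so $X^{-1}$ is defined entrywise. A probe $\sum_n\sqrt{P_n}|\Phi_n\rangle$ gives
\begin{equation}
\rho_0=CJ_0C,\qquad\rho_1=(CX)(CX)^\dagger,\qquad C\equiv(P_{\hat n}/d_{\hat n})^{1/2}.
\end{equation}

For each $(l,k)$, choose an orthonormal basis of the kernel of $S_-$ in the subspace $\hat n=l$, $\hat m=k$. It has at most $d_ld_k$ elements. Put $\kappa\equiv M+l+k$ and $c_j\equiv\binom{\kappa+j-1}{j}$. Each basis vector $e$ generates a \emph{chain}
\[
|j\rangle\equiv\frac{S_+^je}{j!\sqrt{c_j}},\qquad j\geq0,
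\]
on which $\hat n=l+j$ and $\hat m=k+j$. Since $[S_-,S_+]=M+\hat n+\hat m$, all these vectors are orthonormal. They are complete, by induction on the photon number, because each subspace of fixed $(\hat n,\hat m)$ is the sum of the kernel of $S_-$ and the range of $S_+$. The matrices $J_0$, $X$, and $C$ preserve each chain, and
\begin{equation}\label{eq:elements}
|\langle j+i|e^{uS_+}|j\rangle|^2=|u|^{2i}\binom{j+i}{i}\binom{\kappa+j+i-1}{i}.
\end{equation}

The function $H$ enters through the nondecreasing sequence
\[
\gamma_i(l,k)\equiv\frac{c_id_l}{d_{l+i}}=\prod_{r=0}^{i-1}\Big(1+\frac l{r+1}\Big)\Big(1+\frac k{M+l+r}\Big).
\]
Comparing the two monotone sums in $\ln\gamma_i$ with their integrals gives, for every $i\geq0$,
\begin{equation}\label{eq:gamma}
-1-\ln(1+l)\le\ln\gamma_i(l,k)-MH\Big(\frac iM;\frac lM,\frac kM\Big)\le\ln(1+k).
\end{equation}
Finally, let $Q(k)\equiv d_kG^{-M}y^k$ be the photon-number distribution of the background.

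\section{Achievability in Theorem~\ref{th:main}}\label{app:direct}

Use the probe \eqref{eq:probe} with $N_S=N$. Its photon-number distribution satisfies $P_n/P_{n+i}\le(1+i)^3$ for $n\geq n_0$. Fix $R<R'<E(N)$. By \eqref{eq:dual} and \eqref{eq:limit}, we can fix a bounded $p\in H^2$ and a value of $Y$ such that
\begin{equation}\label{eq:pchoice}
\int f_t^*(p_Y)\,d\omega_Y\le-\theta R'.
\end{equation}

In a chain with labels $(l,k)$, the vector $|j\rangle$ is an eigenvector of $\rho_0$. Its eigenvalue is $r=C_j^2G^{-M}y^{k+j}$, where $C_j^2\equiv P_{l+j}/d_{l+j}$. Call the vector \emph{typical} if
\[
r>0,\qquad|l-MN|\le M^{2/3},\qquad|k-MN_B|\le M^{2/3},\qquad j\le M^{1/3}.
\]
Under $\rho_0$, the triple $(l,k,j)$ has probability at most $P_{l+j}Q(k)y^j$, so the value $j$ has probability at most $y^j$. Moreover, $l+j$ and $k+j$ have the distributions $P$ and $Q$. The total probability of the typical vectors therefore tends to one. Below, $o(1)$ refers to $M\to\infty$ and is uniform in $t$ and in the typical vector.

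For a typical $|j\rangle$, define the analytic family
\begin{equation}
\xi(z)\equiv\sum_{i\geq0}\frac{(Mp_Y(z))^i}{i!}\,\frac{C_j\sqrt{c_j}}{C_{j+i}\sqrt{c_{j+i}}}\,|j+i\rangle,\qquad\xi(iY)=|j\rangle .
\end{equation}
We estimate the two terms of \eqref{eq:int1} in turn.

First let $t\notin[0,1]$. Since $c_iC_i^2=\gamma_iP_{l+i}/d_l$, $\gamma_{j+i}\geq\gamma_i\geq1$, and $\gamma_j\le c_j\le\kappa^j$,
\begin{equation}\label{eq:xinorm}
\Vert\xi\Vert^2\le\kappa^j\sum_{i\geq0}(1+i)^3\frac{|Mp_Y|^{2i}}{(i!)^2\gamma_i}.
\end{equation}
This bound also shows that $\xi$ is bounded on the half-plane. Abbreviate $H$ and $\varphi$ for their values at the parameters $(l/M,k/M)$. Given $J=i/M>0$, the number $w=e^{-H'(J)}$ lies in $(0,1)$. By Lemma~\ref{lem:phi}(b) and the concavity of $H$, it satisfies $\varphi(w)=J\ln w+H(J)$. Using $\ln(eZ)\le Z$, we get
\[
2J\ln\frac{e|p_Y|}{J}-H(J)=2J\ln\frac{e|p_Y|\sqrt w}{J}-\varphi(w)\le2|p_Y|\sqrt w-\varphi(w)\le f_t^*(p_Y)+o(1).
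\]
The last step uses the continuity of $f_t^*$ in the parameters. This holds because $\varphi$ is continuous and diverges as $w\to1$, locally uniformly in $N>0$.

By $i!\geq(i/e)^i$ and \eqref{eq:gamma}, each fraction in \eqref{eq:xinorm} is thus at most $\exp(M[f_t^*(p_Y)+o(1)])$. This includes $i=0$, since $f_t^*\geq0$ here. For $i>2eM\Vert p\Vert_\infty$, the fraction is also at most $4^{-i}$. As $\kappa^j=e^{o(M)}$, we conclude that
\begin{equation}\label{eq:bd0}
\ln\Vert\xi(t)\Vert^2\le M[f_t^*(p_Y(t))+o(1)].
\end{equation}

Now let $t\in[0,1]$. Represent a vector $v=\sum_iv_i|i\rangle$ in the chain by the function $\tilde v(u)\equiv\sum_iv_i\sqrt{c_i}\,u^i$. Then $S_-$ acts as $d/du$, and
\[
\Vert v\Vert^2=\frac{\kappa-1}\pi\int_{|u|<1}|\tilde v(u)|^2(1-|u|^2)^{\kappa-2}d^2u .
\]
Hence $X^\dagger v$ is represented by $(G^{-M}x^ly^k)^{1/2}\,\tilde v(a+\sqrt{xy}\,u)$. The vector $C\xi$ is represented by $C_j\sqrt{c_j}\,u^je^{Mp_Yu}$. By \eqref{eq:disc}, we have $|u|\le1$ whenever $w_t(u)<1$, and so
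\begin{equation}\label{eq:bd1}
\langle\xi,\rho_1\xi\rangle\le ry^{-j}c_j\kappa\sup_{w_t(u)<1}x^le^{2M\re(p_Yu)}(1-w_t(u))^{\kappa-2}
=r\exp\big(M[f_t^*(p_Y(t))+o(1)]\big).
\end{equation}

Combining \eqref{eq:int1}, \eqref{eq:pchoice}, \eqref{eq:bd0}, and \eqref{eq:bd1} gives $\langle j|\rho_1^\theta|j\rangle\le r^\theta e^{-M(\theta R'-o(1))}$. List the typical vectors as $e_1,e_2,\dots$, with eigenvalues $r_1\le r_2\le\cdots$. Let $\Pi_i$ be the spectral projector of $\rho_1$ onto $[0,r_ie^{-MR}]$. Markov's inequality gives
\[
\langle e_i,\Pi_ie_i\rangle\geq1-e^{-M(\theta(R'-R)-o(1))}.
\]
Following \cite{Li14}, we declare the target absent on the projector $T$ onto the span of the vectors $\Pi_ie_i$. Then $\langle e_i,Te_i\rangle\geq\langle e_i,\Pi_ie_i\rangle$, so the false-alarm probability tends to zero. The projectors $\Pi_i$ increase, so the $i$th Gram--Schmidt vector of this family lies in the range of $\Pi_i$. The miss probability is therefore
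\[
\Tr\{\rho_1T\}\le e^{-MR}\sum_ir_i\le e^{-MR}.
\]

A diagonal argument with $R\to E(N)$ shows that \eqref{eq:probe} achieves $E(N_S)$ with vanishing false-alarm probability. For fixed $\varepsilon$, take $\varepsilon'<\varepsilon$. With probability $\varepsilon'$, send vacuum and declare the target present. Otherwise use the strategy above with $N=N_S/(1-\varepsilon')$. Letting $\varepsilon'\to\varepsilon$ achieves $E(N_S/(1-\varepsilon))$.

\section{Converse for adaptive strategies}\label{app:converse}

The channel $\mathcal N_0$ discards its input. When the target is absent, the photons in each transmitted mode can therefore be counted without affecting the strategy. Let $N_{\rm tot}$ be their total, and let $\Pr_0$ and $\mathbb E_0$ refer to this experiment.

\begin{proposition}\label{prop:conv}
For all $N,\delta>0$ there is a $\theta>0$ such that, for every $M$, every strategy with miss probability $\beta$ satisfies
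\begin{equation}\label{eq:conv}
\Pr\nolimits_0[\text{declare absent},\ N_{\rm tot}\le MN]\le\big(\beta e^{M(E(N)+\delta)}\big)^\theta .
\end{equation}
\end{proposition}

Before proving the proposition, let us see that it completes Theorem~\ref{th:main}. Take $N>N_S/(1-\varepsilon)$. For every strategy allowed in $\beta_M(\varepsilon,N_S)$, Markov's inequality shows that the left side of \eqref{eq:conv} is at least $1-\varepsilon-N_S/N>0$. The exponent is thus at most $E(N)+\delta$. Continuity of $E$ gives the converse for fixed $\varepsilon$, and then for $\varepsilon\to0$.

\begin{proof}
\emph{Step 1: choice of parameters.} Fix an admissible $u$ with $I(u)<E(N)+\delta/4$. For small $\delta'>0$, let $\tau(t)\equiv1/(2G)$ if $t\notin[0,1]$ and $|u(t)|^2<\delta'$. Let $\tau(t)\equiv1-\delta'$ on the remaining set, which has finite measure. Put
\[
\tilde w(t)\equiv\frac{w_t(u_Y(t))}{\tau(t)},\qquad\bar F(N',b)\equiv\int F_t(\tilde w(t);N',b)\,d\omega_Y .
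\]
For small $\delta'$ and large $Y$, the function $\tilde w$ is uniformly bounded away from one. As in \eqref{eq:limit}, $\bar F(N,N_B)/\theta$ has a limit as $Y\to\infty$. By dominated convergence, that limit tends to $I(u)$ as $\delta'\to0$. We fix $\delta'$ such that
\begin{equation}\label{eq:Fbar}
\bar F(N,N_B)\le\theta(E(N)+\delta/2)
\end{equation}
for all large $Y$. By Lemma~\ref{lem:phi}, $\bar F$ is nonnegative and concave in $N'\in[0,\infty)$, and hence nondecreasing. It is Lipschitz in $b$ with constant $c\theta$, where $c$ does not depend on $Y$. So there is a $\lambda_0\geq0$ with
\begin{equation}\label{eq:tangent}
\bar F(N',b)\le\bar F(N,N_B)+\lambda_0(N'-N)+c\theta|b-N_B| .
\end{equation}
Let $\lambda\equiv\lambda_0+\theta^2$. As $Y\to\infty$,
\[
\varrho\equiv y^{1-\theta}x^{-\theta}\exp\Big(c\theta-\int\ln(1-\tau)\,d\omega_Y\Big)\to\frac{1-1/G}{1-1/(2G)},
\]
so we may assume that $\varrho<1$.

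\emph{Step 2: replicas.} Run $K$ independent copies of the strategy side by side, so that each of the $M$ rounds transmits $K$ modes. We use Appendix~\ref{app:chains} with $K$ in place of $M$. Purify the initial state and dilate the intermediate channels to isometries. Replace the channel uses in round $m$ by a bounded operator $W^{(m)}$ from the signal modes to the return modes and a fresh environment. At the end, apply the square root of the effect for ``all copies declare absent.''

The resulting vector $\Psi(W^{(1)},\dots,W^{(M)})$ is multilinear, and its norm is at most $\prod_m\Vert W^{(m)}\Vert$. Let $W_1$ be a Stinespring isometry of $\mathcal N_1^{\otimes K}$. Suppose that $W^{(m)}=(1\otimes L_m^T)W_1$ for all $m$, with $L_m$ acting on the environment. These factors commute with all later operations, so
\begin{equation}\label{eq:miss}
\Vert\Psi\Vert^2\le\beta^K\prod_m\Vert L_m\Vert^2 .
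\end{equation}

We describe an operator $W$ by its coefficient matrix $Z$, defined in the Fock basis by $\langle\mathbf n,\mathbf m|Z|e\rangle=\langle\mathbf m,e|W|\mathbf n\rangle$. Then $\Vert W\Vert^2=\Vert\Tr_RZZ^\dagger\Vert$. By \eqref{eq:choi}, we may take $W_1$ to have the coefficient matrix $X$. Then $(1\otimes L^T)W_1$ has the coefficient matrix $XL$.

Let $\Pi_{lkj}$ project onto the vectors $|j\rangle$ of all chains with labels $(l,k)$. Let $W_{lkj}(v)$ have the coefficient matrix $e^{vS_+}J_0^{1/2}\Pi_{lkj}$. The operator
\begin{equation}\label{eq:expand}
W_\lambda\equiv\sum_{l,k,j}e^{-\lambda(l+j)/2}W_{lkj}(0)
\end{equation}
damps the $n$-photon component of the signal by $e^{-\lambda n/2}$ and then applies a dilation of $\mathcal N_0^{\otimes K}$. Consequently,
\begin{equation}\label{eq:tilt}
\Vert\Psi(W_\lambda,\dots,W_\lambda)\Vert^2=A^K,\qquad A\equiv\mathbb E_0\big[1_{\text{declare absent}}\,e^{-\lambda N_{\rm tot}}\big].
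\end{equation}

\emph{Step 3: two norm estimates.} Let $Z$ be the coefficient matrix of $W_{lkj}(v)$. It commutes with every passive transformation that acts as $U\in U(K)$ on the return modes and as $\bar U$ on the idler modes. The $n$-photon spaces carry inequivalent irreducible representations of $U(K)$. By Schur's lemma, $\Tr_RZZ^\dagger$ is a direct sum of scalars on them. Taking traces and using \eqref{eq:elements} gives
\begin{equation}\label{eq:schur}
\Vert W_{lkj}(v)\Vert^2\le\sup_{i\geq0}\frac{d_ld_kG^{-K}y^{k+j}}{d_{l+j+i}}|v|^{2i}\binom{j+i}i\binom{\kappa+j+i-1}i
\le Q(k)y^j\sup_{i\geq0}|v|^{2i}\binom{j+i}i\gamma_i(l,k+j).
\end{equation}
The same calculation bounds the coefficient of $v^i$ by a polynomial in $i$, so $W_{lkj}$ is norm-analytic on $|v|<1$. It also shows that \eqref{eq:expand} converges absolutely.

Now take $v=u_Y(t)$ and use $\binom{j+i}i\le(1-\tau)^{-j}\tau^{-i}$. Abbreviate $F_t\equiv F_t(\tilde w(t);l/K,(k+j)/K)$. For $t\notin[0,1]$, the bounds \eqref{eq:schur} and \eqref{eq:gamma} and Lemma~\ref{lem:phi}(b) give
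\begin{equation}\label{eq:n0}
\Vert W_{lkj}(v)\Vert^2\le(1+k+j)\,Q(k)\,y^j(1-\tau)^{-j}e^{KF_t}.
\end{equation}
For $t\in[0,1]$, write $Z=XL$ with $L=x^{-\hat n/2}y^{-\hat m/2}e^{(v-a)S_+}y^{\hat m/2}\Pi_{lkj}$. Distinct chains are orthogonal, so \eqref{eq:elements} gives
\begin{equation}\label{eq:n1}
\Vert L\Vert^2=x^{-l-j}\sum_{i\geq0}w_t(v)^i\binom{j+i}i\binom{\kappa+j+i-1}i
\le\frac{x^{-l-j}(1-\tau)^{-j}}{(1-\tilde w)^{\kappa+j}}=x^{-j}(1-\tau)^{-j}e^{KF_t}.
\end{equation}

\emph{Step 4: interpolation and summation.} Insert \eqref{eq:expand} into each argument of $\Psi$. Up to its damping factors, each term is the value at $z=iY$ of a bounded analytic function
\[
z\mapsto\Psi\big(W_{l_1k_1j_1}(u_Y(z)),\dots,W_{l_Mk_Mj_M}(u_Y(z))\big).
\]
Apply \eqref{eq:subh} to this function. Use \eqref{eq:n0} outside $[0,1]$, use \eqref{eq:miss} and \eqref{eq:n1} on $[0,1]$, and then use \eqref{eq:tangent}. The triangle inequality yields
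\[
A^{K/2}\le\beta^{K\theta/2}\Big(e^{K[\bar F(N,N_B)-\lambda_0N]/2}\,\Sigma_K\Big)^M,\qquad
\Sigma_K\equiv\sum_{l,k,j}\Big[(1+k+j)\,Q(k)^{1-\theta}e^{c\theta|k-KN_B|}\varrho^je^{-\theta^2l}\Big]^{1/2}.
\]
The sums over $l$ and $j$ converge geometrically, at rates independent of $K$. For the sum over $k$, put $\Delta\equiv|k/K-N_B|$. The Chernoff bound for geometric random variables gives $Q(k)\le e^{-c'K\min(\Delta,\Delta^2)}$, where $c'>0$ depends only on $N_B$. For small $\theta$, it follows that
\[
\limsup_{K\to\infty}K^{-1}\ln\Sigma_K\le c''\theta^2,
\]
with $c''$ independent of $Y$. Taking $K$th roots and letting $K\to\infty$, we get
\[
A\le\beta^\theta\exp\big(M[\bar F(N,N_B)-\lambda_0N+2c''\theta^2]\big).
\]
The probability in \eqref{eq:conv} is at most $e^{\lambda MN}A$. By \eqref{eq:Fbar}, the claim follows once $Y$ is so large that $(N+2c'')\theta\le\delta/2$.
\end{proof}

\section{Closed-form bounds on the optimal exponent}\label{app:closed}

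Here we prove $E\le E_+$ and \eqref{eq:lowE}. For $0<r<1$, let $\zeta(z)\equiv r^{\vartheta(z)/2}$. Then $|\zeta|^2=r$ on $(0,1)$, $|\zeta|=1$ outside $[0,1]$, and $\zeta(z)=1+i\ln r/(2\pi z)+O(z^{-2})$ at infinity. Suppose that $h$ is analytic near the closed unit disc, with $h(1)=0$ and $h'(1)$ real. Closing the contour with a large semicircle gives
\begin{equation}\label{eq:contour}
\int2\re h(\zeta(t))\,dt=h'(1)\ln r .
\end{equation}

Choose
\[
T\equiv\frac{\eta(N+1)}s,\qquad r\equiv\frac{NN_B}{(N+1)(G-\eta)},\qquad v\equiv\sqrt T\,\frac{1-\zeta}{1-T\zeta},\qquad u\equiv\sqrt{\frac{N+1}s}\,v,\qquad h(\zeta)\equiv\ln\frac{1-T\zeta}{1-T}.
\]
Both $T$ and $r$ lie in $(0,1)$, and $u\in H^2$. From $s+NN_B=(N+1)G$, one checks that
\begin{equation}\label{eq:ids}
\frac{1-T}{1-rT}=x,\qquad xr=\frac{yN}{N+1},\qquad v-a\sqrt{\frac s{N+1}}=x\sqrt T\,\frac{r-\zeta}{1-T\zeta}.
\end{equation}
Outside $[0,1]$, we have $1-|v|^2=(1-T)^2/|1-T\zeta|^2$, so Lemma~\ref{lem:phi}(c) gives $f_t(u)\le2N\re h(\zeta)$. On $[0,1]$, the identities \eqref{eq:ids} give
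\[
1-\frac sNw_t(u)=1-\frac{T|r-\zeta|^2}{r|1-T\zeta|^2}=\frac{(1-T)^2}{x|1-T\zeta|^2}.
\]
Bernoulli's inequality gives $-s\ln(1-w)\le-N\ln(1-sw/N)$, so $f_t(u)\le2N\re h(\zeta)$ here as well. By \eqref{eq:contour},
\begin{equation}
E(N)\le\frac{NT}{1-T}\ln\frac1r=E_+(N).
\end{equation}

For a matching lower bound, let $N\to0$. Then $T\to\eta/G<1$, and $r$ is of order $N$. In \eqref{eq:dual}, take the bounded function
\[
p\equiv N\sqrt{\frac{sT}{N+1}}\;\frac{(1-1/\zeta)(1-T\zeta)}{(1-T)^2}\in H^2 .
\]
Outside $[0,1]$, the product $J\equiv pu$ equals $N|v|^2/(1-|v|^2)$, which is $O(N)$ uniformly in $t$. Choosing $q=(N+J)/(N+1)$ in \eqref{eq:phi} gives
\[
\varphi(w;N,N_B)\geq sqw-N\ln(1-|v|^2)+\ln(1-J)\quad\text{for all }w .
\]
Since $|p|^2/(sq)=J$, it follows that
\[
f_t^*(p)\le J-\ln(1-J)+N\ln(1-|v|^2)=2\re(pu)-2N\re h(\zeta)+O(J^2).
\]
Here $|v|^2\le2\re h(\zeta)$, so \eqref{eq:contour} gives $\out J^2dt=O(N^2\ln(1/N))$.

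On $[0,1]$, both $|p|$ and $|u-a|$ are $O(\sqrt N)$, and $h(\zeta)$ is bounded. As $f_t(u')\geq|u'-a|^2$ for all $u'$, we obtain
\[
f_t^*(p)\le2\re(pa)+|p|^2=2\re(pu)-2N\re h(\zeta)+O(N).
\]
Integrating over $\mathbb R$ and using $\int pu\,dt=0$ gives $E(N)\geq E_+(N)-O(N)$. This proves \eqref{eq:lowE}.

\section{Gaussian probes}\label{app:gauss}

\subsection{An integral formula}

We use the conventions of \cite{WTLB17}, in which $\Omega$ is the symplectic form and the vacuum has covariance matrix $1/2$. Write $V_\tau\equiv V+i\tau\Omega$, and let all integrals over $\tau$ run from $-1/2$ to $1/2$. By Williamson's theorem, an $n$-mode Gaussian state has entropy $n+\frac12\int\ln\det V_\tau\,d\tau$. If it is faithful, its Gibbs matrix $2i\Omega\operatorname{arcoth}(2iV\Omega)$ equals $\int V_\tau^{-1}d\tau$. The relative entropy formula recalled in \cite{WTLB17} thus becomes
\begin{equation}\label{eq:gaussD}
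D(\rho\Vert\sigma)=\frac12\int\Big[\Tr\{(V^\sigma_\tau)^{-1}(V^\rho-V^\sigma+\gamma\gamma^T)\}+\ln\frac{\det V_\tau^\sigma}{\det V_\tau^\rho}\Big]d\tau,
\end{equation}
where $\gamma$ is the difference of the means.

Consider a Gaussian probe whose signal has covariance matrix $V$ and mean $\mu$. For upper bounds, data processing lets us assume that the probe is a minimal Gaussian purification. Let $V^I$ and $V^{SI}$ be its idler and cross covariances. The Williamson normal form gives
\[
\mathsf R(V)\equiv V^{SI}(V^I_\tau)^{-1}(V^{SI})^T=V+i\tau\Omega-(\tfrac14-\tau^2)(\Omega V\Omega^T-i\tau\Omega)^{-1}\geq0 .
\]
Indeed, for a TMSV with $V=N+1/2$, both sides equal $N(N+1)(N+1/2-i\tau\Omega)^{-1}$, and both are covariant under symplectic transformations. Define
\[
\mathsf P\equiv V-\tfrac12,\qquad\mathsf B\equiv N_B+\tfrac12+i\tau\Omega,\qquad\mathsf C\equiv\mathsf B+\eta(\mathsf P-\mathsf R)\geq N_B+(1-\eta)(\tfrac12+i\tau\Omega).
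\]
The matrices $\mathsf B$ and $\mathsf C$ are the Schur complements of the common idler block for $\rho_0$ and $\rho_1$. Block inversion in \eqref{eq:gaussD} gives
\begin{equation}\label{eq:gaussQI}
D(\rho_0\Vert\rho_1)=\frac12\int\Big[\eta\Tr\{\mathsf C^{-1}(2\mathsf R-\mathsf P)\}+\ln\frac{\det\mathsf C}{\det\mathsf B}+\eta\,\mu^T\mathsf C^{-1}\mu\Big]d\tau .
\end{equation}
The mean photon number is $(\Tr\mathsf P+|\mu|^2)/2$. By the lower bound on $\mathsf C$, the displacement contributes at most
\begin{equation}\label{eq:disp}
d_\infty\frac{|\mu|^2}2,\qquad d_\infty\equiv\frac\eta{1-\eta}\ln\Big(1+\frac{1-\eta}{N_B}\Big).
\end{equation}

\subsection{Proof of Theorem~\ref{th:tmsv}}

For a TMSV, all the matrices commute. Writing $\lambda$ for an eigenvalue of $1/2-i\tau\Omega$, we get
\begin{equation}\label{eq:DT}
\DT(N)=\int_0^1\Big[\frac{\eta R}{C}+\frac BC-1-\ln\frac BC\Big]d\lambda,
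\end{equation}
where
\[
R=\frac{N(N+1)}{N+\lambda},\qquad B=G-\lambda,\qquad C=C_\infty+\frac{\eta\lambda(1-\lambda)}{N+\lambda},\qquad C_\infty=N_B+(1-\eta)(1-\lambda).
\]
Partial fractions give $E_-=\int_0^1\eta R/B\,d\lambda$ and $E_+=\int_0^1\eta R/C_\infty\,d\lambda$. Since $xB\le C_\infty\le C\le B$, we obtain $E_-\le\DT$ and $E_+\le E_-/x$. In view of Appendix~\ref{app:closed}, only the strict inequalities remain.

For $M$ copies of the TMSV, the probe is of the form used in Appendix~\ref{app:chains}, with $C^2=(1-q)^Mq^{\hat n}$ and $q=N/(N+1)$. Both output states are products of two-mode Gaussian states in standard form. Hence there are constants $\alpha_i$ with
\[
\ln\rho_0-\ln\rho_1=M\alpha_0+\alpha_1\hat n+\alpha_2\hat m+\alpha_3(S_++S_-),\qquad\DT=\alpha_0+\alpha_1N+\alpha_2N_B .
\]
Take an admissible $u$ and a chain with labels $(l,k)$. Apply \eqref{eq:int2} with
\[
A=CX,\qquad\xi=Ce^{u_YS_+}|0\rangle/C_0,\qquad\chi=X^{-1}e^{u_YS_+}|0\rangle/C_0 .
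\]
By \eqref{eq:elements}, we have $\Vert\xi\Vert^2=(1-q|u_Y|^2)^{-\kappa}$. On $[0,1]$, we also have $\langle0|\rho_0|0\rangle\Vert\chi\Vert^2=x^{-l}(1-w_t(u_Y))^{-\kappa}$. Divide by $M\theta$, let $M\to\infty$ with $(l,k)/M\to(N,N_B)$, and then let $Y\to\infty$. This gives
\begin{equation}\label{eq:Iq}
\DT(N)\le-s\out\ln(1-q|u|^2)\,dt+\int_0^1f_t(u)\,dt .
\end{equation}
The right side is convex in $u$. Applying the bound to $(1-\delta)u_*+\delta u_0$ and letting $\delta\to0$ shows that it also holds for $u_*$.

At $q=N/(N+1)$, the bracket in \eqref{eq:phi} equals $-s\ln(1-qw)$, and its derivative in $q$ is $sw/(1-qw)$. Thus $\varphi(w;N,N_B)>-s\ln(1-qw)$ for all $w>0$. A nonzero element of $H^2$ is nonzero almost everywhere \cite{Garnett}. Therefore \eqref{eq:Iq} gives $\DT(N)<I(u_*)=E(N)$.

Finally, consider products of displaced TMSV states. By \eqref{eq:DT}, the function $D_1(n)\equiv\DT(n)-d_\infty n$ is bounded and continuous on $[0,\infty)$, with $D_1(0)=0$. By \eqref{eq:disp},
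\[
D_{\mathcal C}(N)\le d_\infty N+\max_m\int D_1\,dm,
\]
where $m$ ranges over the weakly compact set of probability measures on $[0,\infty)$ with mean at most $N$. Since $\DT\geq E_-$, we have $D_1(n)>0$ for small $n>0$, so a maximizer $m$ is not concentrated at zero. The function $E_1(n)\equiv E(n)-d_\infty n$, with $E_1(0)\equiv0$, is concave and bounded below, and hence nondecreasing. Therefore $\int D_1\,dm<\int E_1\,dm\le E_1(N)$, which gives $D_{\mathcal C}(N)<E(N)$. \qed

\subsection{Proof of Theorem~\ref{th:gap} for Gaussian probes}

Both classes in Theorem~\ref{th:gap} contain the TMSV, so the lower bound in \eqref{eq:lowD} follows from $\DT\geq E_-$. We prove the upper bound. Here $c$ denotes constants that depend only on $\eta$ and $N_B$.

Concavity of $\ln\det$ gives $\ln(\det\mathsf C/\det\mathsf B)\le\eta\Tr\{\mathsf B^{-1}(\mathsf P-\mathsf R)\}$. The first two terms in the integrand of \eqref{eq:gaussQI} therefore sum to at most
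\begin{equation}\label{eq:split}
\eta\Tr\{\mathsf B^{-1}\mathsf R\}+\eta\Tr\{(\mathsf C^{-1}-\mathsf B^{-1})(2\mathsf R-\mathsf P)\}.
\end{equation}
Let $\ell(r)\equiv r^2$ for $|r|\le1$ and $\ell(r)\equiv2|r|-1$ otherwise. This function is convex and satisfies $\ell(2r)\le4\ell(r)$. For $r,r'\geq0$, it also satisfies $\min(1,r)\,r'\le\ell(r)+\ell(r')$.

Since $\mathsf B,\mathsf C\geq N_B$, the $i$th singular value of $\mathsf C^{-1}-\mathsf B^{-1}$ is at most $c\min(1,r_i)$, where $r_i$ is the $i$th singular value of $\mathsf P-\mathsf R$. By von Neumann's trace inequality and the convexity of $\Tr\ell$, the second term of \eqref{eq:split} is at most
\[
c\,[\Tr\ell(\mathsf P-\mathsf R)+\Tr\ell(2\mathsf R-\mathsf P)]\le c\,[\Tr\ell(\mathsf P)+\Tr\ell(\mathsf R)].
\]
Positivity of $\mathsf R$ at $\tau=0$ gives $\Tr V^{-1}\le4\Tr V$. Also, $\ell(r)\le3r^2/(r+1/2)$ for $r>-1/2$. Thus
\[
\Tr\ell(\mathsf P)\le3\Tr\{V-1+V^{-1}/4\}\le6\Tr\mathsf P .
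\]

Next let $\bar V\equiv(V+\Omega V\Omega^T)/2$. It commutes with $\Omega$, so up to a passive transformation it describes thermal modes with photon numbers $N_i$, where $\sum_iN_i=\Tr\mathsf P/2$. Operator convexity of the inverse gives $\mathsf R(V)+\Omega\mathsf R(V)\Omega^T\le2\mathsf R(\bar V)$. Since $\mathsf B$ commutes with $\Omega$ and $\mathsf R(V)\geq0$, we obtain
\[
\frac\eta2\int\Tr\{\mathsf B^{-1}\mathsf R(V)\}\,d\tau\le\sum_iE_-(N_i),\qquad
\int\Tr\ell(\mathsf R(V))\,d\tau\le8\sum_i\int_0^1\ell\Big(\frac{N_i(N_i+1)}{N_i+\lambda}\Big)d\lambda\le32\sum_iN_i .
\]
The last step uses $\ell(r)\le r^2$ for $N_i\le1$ and $\ell(r)\le2r$ for $N_i>1$.

The function $E_-$ is increasing and concave, because $R=N+1-\lambda-\lambda(1-\lambda)/(N+\lambda)$ is. Together with \eqref{eq:disp}, these estimates give $D(\rho_0\Vert\rho_1)\le M[E_-(N)+cN]$ for every Gaussian probe with at most $MN$ signal photons on average. Since $E_-(N)=(\eta/G)N\ln(1/N)+O(N)$, this proves \eqref{eq:lowD} for Gaussian probes. \qed

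\section{Probes that are independent across blocks}\label{app:block}

\begin{lemma}\label{lem:block}
For every $K$ and $\delta>0$ there is a constant $c=c(K,\delta,\eta,N_B)$ such that every probe with $K$ signal modes and mean total signal photon number $\nu\in(0,\infty)$ satisfies
\begin{equation}\label{eq:block}
D(\rho_0\Vert\rho_1)\le(1+\delta)\frac\eta G\,\nu\ln\Big(1+\frac1\nu\Big)+c\nu .
\end{equation}
\end{lemma}

The right side is increasing and concave in $\nu$, and it vanishes at zero. A product probe on $M$ modes has at most $M$ blocks, and the relative entropy is additive over them. Thus $D_{\mathcal C}(N)$ is at most the right side of \eqref{eq:block} at $\nu=N$, with $c$ maximized over block sizes up to $K$. Since $\delta$ is arbitrary, the lemma completes the proof of Theorem~\ref{th:gap}.

\begin{proof}
We begin with a standard reduction by phase covariance (see \cite{SWAT18}). Purifying the probe cannot decrease $D$, so write it as $\sum_{\mathbf n}\sqrt{P_{\mathbf n}}|\phi_{\mathbf n}\rangle|\mathbf n\rangle$, with unit vectors $\phi_{\mathbf n}$. Its two outputs can be produced from those of $\sum_{\mathbf n}\sqrt{P_{\mathbf n}}|\mathbf n\rangle|\mathbf n\rangle$. To do so, apply $|\mathbf n\rangle\mapsto|\phi_{\mathbf n}\rangle|\mathbf n\rangle$ to the idler, measure the canonical phases of the second register, and undo the resulting phase shifts on the return. It therefore suffices to treat the latter probe. For it, $\rho_1=(CX)(CX)^\dagger$ with $C=\sum_{\mathbf n}\sqrt{P_{\mathbf n}}|\mathbf n\rangle\langle\mathbf n|$, and $\rho_0$ is diagonal in the Fock basis.

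Consider $e=|\mathbf n,\mathbf m\rangle$ with eigenvalue $r_e=P_{\mathbf n}G^{-K}y^{|\mathbf m|}>0$. Define
\[
\xi_u\equiv Ce^{uS_+}e/\sqrt{P_{\mathbf n}},\qquad\chi_u\equiv X^{-1}e^{uS_+}e/\sqrt{P_{\mathbf n}} .
\]
With multi-index binomial coefficients, and with $t\in[0,1]$ in the second formula,
\[
\Vert\xi_u\Vert^2=\sum_{\mathbf i}|u|^{2|\mathbf i|}\binom{\mathbf n+\mathbf i}{\mathbf i}\binom{\mathbf m+\mathbf i}{\mathbf i}\frac{P_{\mathbf n+\mathbf i}}{P_{\mathbf n}},\qquad
r_e\Vert\chi_u\Vert^2=x^{-|\mathbf n|}\sum_{\mathbf i}w_t(u)^{|\mathbf i|}\binom{\mathbf n+\mathbf i}{\mathbf i}\binom{\mathbf m+\mathbf i}{\mathbf i}.
\]
Averaging over the thermal distribution of $\mathbf m$, which we denote by $\mathbb E$, replaces $\binom{\mathbf m+\mathbf i}{\mathbf i}$ by $G^{|\mathbf i|}$. We bound each term of $D=\sum_er_e\langle e,(\ln r_e-\ln\rho_1)e\rangle$ by \eqref{eq:int2} with $Y\to\infty$. We then move $\mathbb E$ inside the logarithms by Jensen's inequality.

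For $\mathbf n\neq0$, use $\xi_u$ with $u=(u_0)_Y$, where $u_0$ is defined in \eqref{eq:u0}. Outside $[0,1]$, put $\epsilon\equiv G|u_0(t)|^2\le\eta/G$. Let $P'$ be the distribution obtained from $P$ by deleting each photon independently with probability $\epsilon$. Then
\[
\mathbb E\Vert\xi_u\Vert^2=(1-\epsilon)^{-|\mathbf n|}P'_{\mathbf n}/P_{\mathbf n}.
\]
Deletion can only increase the vacuum probability, so $\sum_{\mathbf n\neq0}P_{\mathbf n}\ln(P'_{\mathbf n}/P_{\mathbf n})\le\sum_{\mathbf n\neq0}(P'_{\mathbf n}-P_{\mathbf n})\le0$. On $[0,1]$, the choice of $\Lambda$ gives $\mathbb E\,r_e\Vert\chi_{u_0}\Vert^2\le x^{-|\mathbf n|}2^{|\mathbf n|+K}$. The total contribution of all $\mathbf n\neq0$ is thus at most
\[
\nu\Big[-\out\ln(1-G|u_0|^2)\,dt-\ln x+(1+K)\ln2\Big]\le c\nu .
\]

For $\mathbf n=0$, take $\zeta$ as in Appendix~\ref{app:closed}, now with $r=\nu/(1+\nu)$. Use
\[
\xi=\xi_u+(1-\zeta)_Y\,(\xi_a-\xi_u),\qquad u=(u_0)_Y,
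\]
and the same combination of $\chi_u$ and $\chi_a$. Here $\sqrt{r_e}\chi_a=e$, and $\sqrt{r_e}\chi_u-e$ is orthogonal to $e$. On $[0,1]$, as $Y\to\infty$, we therefore have
\[
r_e\Vert\chi\Vert^2\to1+r\big(r_e\Vert\chi_{u_0}\Vert^2-1\big).
\]
This interval contributes at most $2^Kr\le2^K\nu$.

Outside $[0,1]$, the vector $\xi-e$ is orthogonal to $e$, and $|1-\zeta|\le2$. Hence
\[
\ln\Vert\xi\Vert^2\le\Vert\xi-e\Vert^2\le(1+\delta)|1-\zeta|^2\Vert\xi_a-e\Vert^2+9(1+1/\delta)\Vert\xi_u-e\Vert^2 .
\]
Whenever $G|v|^2\le1$, we have
\[
P_0\,\mathbb E\Vert\xi_v-e\Vert^2=\sum_{\mathbf i\neq0}(G|v|^2)^{|\mathbf i|}P_{\mathbf i}\le G|v|^2\nu .
\]
We apply this with $v=u(t)$ and with $v=a$, noting that $Ga^2=\eta/G$. Finally, \eqref{eq:contour} gives
\[
\out|1-\zeta|^2dt\le\int2\re(1-\zeta)\,dt=\ln(1+1/\nu).
\]
The contribution of $\mathbf n=0$ is thus at most $(1+\delta)(\eta/G)\nu\ln(1+1/\nu)+c\nu$. Adding the two contributions proves \eqref{eq:block}.
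\end{proof}

\end{document}
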